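# On the Set of Lagrange Multipliers in Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all positive linear multipliers of a minimal solution of a convex set optimization problem with compact values, finite-dimensional image spaces and Slater's condition. The weak multipliers form a path-connected acyclic set, which is contractible for semialgebraic data. The multipliers that give saddle points behave very differently. Up to homeomorphism, and in suitable dimensions, they can form any $G_\delta$ subset of a Euclidean space, and any semialgebraic set already for convex quadratic data. Deciding whether a given solution has such a multiplier is $\exists\mathbb R$-complete for linear objectives and constraints on a domain given by rational convex quadratic inequalities.

**Keywords.** Set optimization, Lagrange multiplier, saddle point, universality, existential theory of the reals.

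## 1 Introduction and Preliminaries

The Lagrange multipliers of a scalar convex program form a closed convex set. For convex set optimization, Kuroiwa [10] attached to each minimal solution a family of rank-one multipliers
$$T_a(y)=\langle y^*,y\rangle\,\mu(a)\,a,$$
where $a$ runs over the interior of the ordering cone and $1/\mu$ is affine. These operators give weak saddle points. Saddle points in the stronger sense yield solutions of both the primal and the dual problem [10, Theorem 3.1], but their existence is not treated there.

In this paper we ask what the set of *all* multipliers of one minimal solution can look like, in each of the two senses. The weak multipliers are always topologically simple (Theorem 2.1). The saddle point multipliers can have every topological type that the class of the data permits (Theorem 3.1 and Corollary 3.1). Deciding whether one exists is as hard as deciding whether a system of polynomial equations has a real solution (Theorem 3.2). The dimensions are not fixed in the last two results.

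Multiplier rules with linear operators are due to Corley [3] for the vector criterion. Later rules for the set criterion appear in [7, 8, 11]. These are existence theorems, and Schrage [15] observes that those of [3, 7, 11] all use rank-one operators. Other duality theories use set-valued multipliers instead [5, 6]. We know of no earlier determination of the topological types of these multiplier sets, or of the computational complexity of their nonemptiness.

Several of our tools have precedents. Formula (2) below is a set-valued form of the usual scalarization of weak subdifferentials [4]. Lexicographic orders were used in multiobjective duality by Martínez-Legaz [12]. Chains of inequalities $t_k^2\le t_{k-1}$ are a familiar source of degeneracy, see Sturm [18]. Breaking polynomials into elementary operations is the standard first step in universality theorems [1, 13].

Our setting is as follows. Let $X$ be a nonempty set, and let $K$ and $L$ be closed pointed solid convex cones in $Y=\mathbb R^m$ and $Z=\mathbb R^n$. Let $F:X\to2^Z$ and $G:X\to2^Y$ have nonempty values. We write $\theta$ for the origin, $K^+$ and $L^+$ for the dual cones, and $\mathcal L_+(Y,Z)$ for the set of linear maps $T$ with $T(K)\subset L$. For nonempty $A,B\subset Z$, put
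$$A\le^l_L B\iff A+L\supset B,\qquad A\le^l_{\operatorname{int}L}B\iff A+\operatorname{int}L\supset B .$$
We consider the problem
$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } G(x)\cap(-K)\neq\emptyset .$$
A feasible point $x_0$ is a *minimal solution* if $F(x_0)\le^l_LF(x)$ for every feasible $x$ with $F(x)\le^l_LF(x_0)$. We use the assumptions of [10]:

**(H1)** The values of $F$ are compact and convex.

**(H2)** Given $(x_1,y_1),(x_2,y_2)\in\operatorname{Gr}(G)$ and $\lambda\in(0,1)$, some $(x,y)\in\operatorname{Gr}(G)$ satisfies $F(x)\le^l_L(1-\lambda)F(x_1)+\lambda F(x_2)$ and $y\in(1-\lambda)y_1+\lambda y_2-K$.

**(H3)** Some value of $G$ meets $-\operatorname{int}K$.

We call (SP) *semialgebraic* if $X$ lies in a Euclidean space and $K$, $L$, $\operatorname{Gr}(F)$, $\operatorname{Gr}(G)$ are semialgebraic. We call it *compact* if $X$ is a compact metric space, $\operatorname{Gr}(G)$ is compact, and $F$ is continuous in the Hausdorff metric.

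## 2 Multipliers of Set-Valued Set Optimization

**Definition 2.1 (Multipliers)** Let $x_0$ be feasible. An operator $T\in\mathcal L_+(Y,Z)$ is called

(i) a *multiplier* of $x_0$ if, for all $(x,y)\in\operatorname{Gr}(G)$,
$$F(x)+Ty\le^l_LF(x_0)\ \Longrightarrow\ F(x_0)\le^l_LF(x)+Ty;$$

(ii) a *weak multiplier* of $x_0$ if no $(x,y)\in\operatorname{Gr}(G)$ satisfies $F(x)+Ty\le^l_{\operatorname{int}L}F(x_0)$.

These sets of operators are denoted by $M(x_0)$ and $M_w(x_0)$, respectively.

Property (ii) is the one proved for $T_a$ in [10, Theorem 2.1]. Property (i) corresponds to the following notion [10, Definition 3.1].

**Definition 2.2 (Saddle Point)** A triple $(x_0,y_0,T)\in\operatorname{Gr}(G)\times\mathcal L_+(Y,Z)$ is a *saddle point* if, with respect to the preorder $\le^l_L$, the set $F(x_0)+Ty_0$ is

(i) minimal among the sets $F(x)+Ty$ with $(x,y)\in\operatorname{Gr}(G)$;

(ii) maximal among the sets $F(x_0)+T'y_0$ with $T'\in\mathcal L_+(Y,Z)$.

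For a nonempty compact set $A\subset Z$ we have
$$A+z\subset A+L\iff z\in L, \tag{1}$$
as is seen by minimizing each $z^*\in L^+$ over both sets.

**Proposition 2.1** Assume (H1), and let $y_0\in G(x_0)\cap(-K)$. Then $(x_0,y_0,T)$ is a saddle point if and only if $T\in M(x_0)$.

*Proof.* By (1), Definition 2.2(ii) says that $T'y_0-Ty_0\in L$ implies $T'y_0=Ty_0$. Since $T'y_0\in-L$ for every positive $T'$, and $T'=0$ is allowed, this is equivalent to $Ty_0=\theta$. When $Ty_0=\theta$, Definition 2.2(i) says that $T\in M(x_0)$. Finally, $T\in M(x_0)$ implies $Ty_0=\theta$, by Definition 2.1(i) applied to $(x_0,y_0)$ and by (1). ∎

The class of the data imposes the following restrictions on $M(x_0)$.

**Proposition 2.2** Assume (H1). If (SP) is semialgebraic, so is $M(x_0)$. If (SP) is compact, then $M(x_0)$ is a $G_\delta$ set.

*Proof.* The first claim follows from the Tarski–Seidenberg theorem.

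For the second, fix $k\ge1$. Consider the triples $(T,x,y)\in\mathcal L_+(Y,Z)\times\operatorname{Gr}(G)$ such that $F(x)+Ty\le^l_LF(x_0)$ and some point of $F(x)+Ty$ has distance at least $1/k$ from the closed set $F(x_0)+L$. They form a closed set. Its projection to $\mathcal L_+(Y,Z)$ is closed because $\operatorname{Gr}(G)$ is compact. The union of these projections over $k$ is $\mathcal L_+(Y,Z)\setminus M(x_0)$. ∎

Weak multipliers satisfy much stronger restrictions.

**Theorem 2.1 (Weak Multipliers)** Assume (H1)–(H3), and let $x_0$ be a minimal solution. Then $M_w(x_0)$ is nonempty, closed and path-connected, and it has the Čech cohomology of a point. If (SP) is semialgebraic, then $M_w(x_0)$ is contractible.

*Proof.* Fix $a\in\operatorname{int}L$ and $b\in\operatorname{int}K$, and put
$$C=\{(y,z)\mid y\in G(x)+K\text{ and }F(x_0)+z\subset F(x)+L\text{ for some }x\in X\}.$$
This set contains the origin and satisfies $C+K\times L=C$. It is convex by (H2) and the inclusion $F(x_0)\subset(1-\lambda)F(x_0)+\lambda F(x_0)$.

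The origin is not interior to $C$. Otherwise $F(x_0)-\varepsilon a\subset F(x)+L$ for some feasible $x$ and $\varepsilon>0$. Minimality then gives $F(x)\subset F(x_0)+L$, and (1) gives the contradiction $-\varepsilon a\in L$.

Hence some nonzero functional $(y^*,z^*)$ is nonnegative on $C$. Every such functional lies in $K^+\times L^+$. By (H1) and (H3), $C$ contains a point $(y',\rho a)$ with $y'\in-\operatorname{int}K$ and $\rho$ large. So $z^*\ne\theta$, and $\langle z^*,a\rangle>0$. It follows that
$$\Omega=\{(y^*,z^*)\mid (y^*,z^*)\ge0\text{ on }C,\ \langle z^*,a\rangle=1\}$$
is nonempty, convex and compact.

We claim that a positive operator $T$ lies in $M_w(x_0)$ exactly when the graph of $-T$ misses $\operatorname{int}C$. If $(y,-Ty)\in\operatorname{int}C$, then $(y,-Ty-\varepsilon a)\in C$ for some $\varepsilon>0$. Thus some $(x,y')\in\operatorname{Gr}(G)$ with $y-y'\in K$ satisfies
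$$F(x_0)\subset F(x)+Ty+\varepsilon a+L\subset F(x)+Ty'+\operatorname{int}L .$$
Conversely, let $F(x_0)\subset F(x)+Ty+\operatorname{int}L$ with $(x,y)\in\operatorname{Gr}(G)$. Compactness of $F(x_0)$ gives $(y,-Ty-\varepsilon a)\in C$ for some $\varepsilon>0$. Adding $(\delta b,\varepsilon a-\delta Tb)$ with $\delta>0$ small yields a point of $\operatorname{int}C$ on the graph of $-T$. This proves the claim.

By the separation theorem,
$$M_w(x_0)=\{T\in\mathcal L_+(Y,Z)\mid T^*z^*=y^*\text{ for some }(y^*,z^*)\in\Omega\}. \tag{2}$$
Let $I$ be the closed set of all $(T,y^*,z^*)\in\mathcal L_+(Y,Z)\times\Omega$ with $T^*z^*=y^*$. Moving $T$ along a segment to $\langle y^*,\cdot\rangle a$ deforms $I$ onto a copy of $\Omega$. So $I$ is contractible. The projection $I\to M_w(x_0)$ is surjective and has compact convex fibres. Since $\Omega$ is compact, the projection is proper and $M_w(x_0)$ is closed. As an image of $I$, the set $M_w(x_0)$ is nonempty and path-connected.

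A closed continuous surjection of metrizable spaces with acyclic fibres induces isomorphisms in Čech cohomology (the Vietoris–Begle theorem [17, Theorem 6.9.15]). This gives the statement on cohomology.

In the semialgebraic case, $I$ and $M_w(x_0)$ are closed semialgebraic sets. They are therefore locally contractible and have the homotopy type of CW complexes [2, Chapter 9]. A proper surjection between such connected spaces with compact convex fibres induces isomorphisms of all homotopy groups (Smale [16]). By Whitehead's theorem, $M_w(x_0)$ is contractible. ∎

## 3 Saddle Points of Set-Valued Set Optimization

We first construct problems whose multipliers are described by a lexicographic inequality. We then use that inequality to impose linear and multiplicative relations on the entries of a multiplier.

Let $K=\mathbb R^m_+$ and $L=\mathbb R^n_+$ with $n\ge2$. Put $h(z)=\sum_iz_i$ and $\Delta=\{z\in L\mid h(z)=1\}$. Then
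$$\rho\Delta+L=\{z\in L\mid h(z)\ge\rho\}\quad(\rho\ge0),\qquad \Delta+e\subset L\iff e\in L. \tag{3}$$
The second statement holds because $L$ is defined by homogeneous linear inequalities, each of which is active somewhere on $\Delta$.

We write $w\le_{\rm lex}\theta$ if $w=\theta$ or the first nonzero coordinate of $w$ is negative. Otherwise we write $w>_{\rm lex}\theta$.

**Definition 3.1 (Lexicographic Problem)** Let $\varphi=(\varphi_1,\dots,\varphi_d)$ consist of finite concave functions on $Y\times Z$ that vanish at the origin, with
$$\varphi_1(y,z)=\langle y^*,y\rangle+h(z)\quad\text{for some }y^*\in\operatorname{int}K^+ .$$
With the convention $t_0=0$, the problem $(\mathrm{SP}_\varphi)$ has the data
$$X=\{(y,z,t)\in[-1,1]^{m+n}\times[0,1]^d\mid t_k^2-t_{k-1}\le\varphi_k(y,z),\ k=1,\dots,d\},$$
$$F(y,z,t)=z+(1-t_d)\Delta,\qquad G(y,z,t)=\{y\},\qquad x_0=\theta .$$

If each $\varphi_k$ is a minimum of finitely many linear functions, then $X$ is defined by finitely many linear and convex quadratic inequalities. In that case we call $(\mathrm{SP}_\varphi)$ *quadratic*.

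**Lemma 3.1** The problem $(\mathrm{SP}_\varphi)$ is compact and satisfies (H1)–(H3), and $x_0$ is a minimal solution. Moreover,
$$M(x_0)=\{T\in\mathcal L_+(Y,Z)\mid\varphi(y,-Ty)\le_{\rm lex}\theta\text{ for all }y\in Y\},$$
$$M_w(x_0)=\{T\in\mathcal L_+(Y,Z)\mid h\circ T=y^*\}.$$

*Proof.* We begin with three observations.

(a) *If $(v,t)\in X$ and $\varphi(v)\le_{\rm lex}\theta$, then $t=\theta$.*

Suppose that $t_{k-1}=0$ and $\varphi_j(v)=0$ for $j<k$. Then $t_k^2\le\varphi_k(v)\le0$, so $t_k=\varphi_k(v)=0$. The claim follows by induction.

(b) *If $\varphi(v)>_{\rm lex}\theta$, with first nonzero coordinate $\delta=\varphi_k(v)$, then for every small $\varepsilon>0$ there is $t$ with $(\varepsilon v,t)\in X$ and $t_d\ge\sqrt{\varepsilon\delta}$.*

By concavity, $\varphi_j(\varepsilon v)\ge\varepsilon\varphi_j(v)$ for all $j$. Put
$$t_j=0\ \ (j<k),\qquad t_k=\sqrt{\varepsilon\delta},\qquad t_j=\sqrt{t_{j-1}/2}\ \ (j>k).$$
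For small $\varepsilon$ we have $t_k\le\dots\le t_d\le1/2$. The first $k$ inequalities defining $X$ hold. For $j>k$ and small $\varepsilon$,
$$t_j^2-t_{j-1}=-t_{j-1}/2\le-\sqrt{\varepsilon\delta}/2\le\varepsilon\varphi_j(v),$$
so the others hold as well.

(c) *Let $x=(y,z,t)\in X$ and $e=-z-Ty$. Then $F(x)+Ty\le^l_LF(x_0)$ if and only if $e\in L$. In that case the reverse relation holds if and only if $e=\theta$ and $t_d=0$.*

The first relation reads $\Delta+e\subset(1-t_d)\Delta+L$, so (3) applies. The reverse relation implies $1-t_d-h(e)\ge1$, which gives the second assertion.

Now $X$ is compact and convex, and $F$ and $G$ are continuous and preserve convex combinations. So the problem is compact, and (H1) and (H2) hold. For (H3), choose $y\in-\operatorname{int}K$ and $z$ with $\varphi_1(y,z)>0$, and apply (b).

Let $x$ be feasible with $F(x)\le^l_LF(x_0)$. Then $y\in-K$, and $z\in-L$ by (c) with $T=0$. Since $\varphi_1(y,z)\ge0$, both vectors vanish, and $x=x_0$ by (a). Thus $x_0$ is minimal.

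Suppose that $h\circ T=y^*$. If $e\in L$ in (c), then $0\le\varphi_1(y,z)=-h(e)$, so $e=\theta$. As $\Delta\not\subset\operatorname{int}L$, this shows that $T\in M_w(x_0)$. If instead $h\circ T\ne y^*$, take $a\in\operatorname{int}L$ and $y$ with $\varphi_1(y,-Ty-a)>0$. Then (b) gives a point with $e=\varepsilon a$, so $T\notin M_w(x_0)$.

Finally, suppose that $\varphi(y,-Ty)\le_{\rm lex}\theta$ for all $y$. The linear function $\varphi_1(y,-Ty)$ is then nonpositive, so $h\circ T=y^*$. As before, $e\in L$ forces $z=-Ty$, and (a) gives $t=\theta$. Hence $T\in M(x_0)$. If instead $\varphi(y,-Ty)>_{\rm lex}\theta$ for some $y$, then (b) gives a point with $e=\theta$ and $t_d>0$. By (c), $T\notin M(x_0)$. ∎

**Example 3.1** Let $m=1$, $n=2$, $\varphi_1=y+z_1+z_2$ and $\varphi_2=\min\{-z_1,-z_2\}$. Then $M_w(x_0)$ is the segment from $(1,0)$ to $(0,1)$, and $M(x_0)$ consists of its two endpoints. The operators $T_a$ of [10] fill the open segment. So saddle points exist at $x_0$, but no $T_a$ gives one.

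**Definition 3.2 (Elementary Set)** An *elementary set* is a set
$$\Sigma=\{u\in P\mid u_iu_j=u_k\text{ for all }(i,j,k)\in E\},$$
where $E\subset\{1,\dots,N\}^3$ and $P\subset\mathbb R^N$ is given by finitely many linear inequalities, including bounds $0\le u_i\le R$ with $R\ge1$.

**Lemma 3.2** For every elementary set $\Sigma\subset\mathbb R^N$ there are a quadratic problem $(\mathrm{SP}_\varphi)$ and an affine map $u\mapsto T^u$ such that:

(i) $M(x_0)=\{T^u\mid u\in\Sigma\}$;

(ii) the first $N$ coordinates of $T^uy$ form the vector $y_1u$;

(iii) for $u\in\Sigma$ and $\tau\in\mathbb R$ there is $y$ with $y_1=\tau$ and $\varphi(y,-T^uy)=\theta$, and one can take $y\in-\operatorname{int}K$ if $\tau<0$.

If $\Sigma$ is given by rational data, then $\varphi$ has rational coefficients and is computable in polynomial time.

*Proof.* By appending a coordinate, we may assume that $u_N=1$ on $P$ and that $(N,j,j)\in E$ for all $j$. Number the triples in $E$ by $g=1,\dots,q$. Put $m=q+2$, and write $y=(y_1,y_2,\eta_1,\dots,\eta_q)$.

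*Step 1: confining each column to a polytope.* Consider vectors $v=(\alpha,\beta,\gamma)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^q$. Let
$$P_1=P\times\{\theta\}\times\{\theta\},\qquad P_2=\{\theta\}\times P\times\{\theta\},$$
and let $P_{2+g}$ be the segment on which $0\le\gamma_g\le R$ and all other coordinates vanish. These polytopes lie in the cube $[0,R]^{2N+q}$.

We can write $P_l=\{v\mid Wv\le b_l\}$ with a single matrix $W$, having $r$ rows, say. To do so, list the inequalities of all the polytopes. In $b_l$, give those that belong to other polytopes right-hand sides so large that they hold on the whole cube. Let $B$ be the matrix with columns $b_l$. Choose $c>0$ larger than the sum of the coordinates of $(v,b_l-Wv)$ for all $l$ and all $v$ in the cube.

Let $Z$ consist of the vectors $z=(v,s,\sigma)\in\mathbb R^{2N+q}\times\mathbb R^r\times\mathbb R$. Take $y^*=(c,\dots,c)$ in $\varphi_1$, and put
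$$\varphi_{1+i}(y,z)=(Wv+s+By)_i\qquad(i=1,\dots,r).$$
A vector of linear functions is $\le_{\rm lex}\theta$ everywhere only if it vanishes identically. Let $U$ be the $v$-block of the matrix $T$. For the first $r+1$ functions, the condition of Lemma 3.1 therefore says that the $s$-block of $T$ is $B-WU$ and that each column of $T$ has sum $c$.

Such a matrix $T$ is an affine function of $U$. It is nonnegative exactly when the $l$-th column of $U$ lies in $P_l$ for every $l$. Thus the remaining candidates are parametrized by $u,u'\in P$ and $\lambda\in[0,R]^q$, and $z=-Ty$ has
$$\alpha=-y_1u,\qquad\beta=-y_2u',\qquad\gamma_g=-\lambda_g\eta_g. \tag{4}$$

*Step 2: imposing the products.* If the $g$-th triple is $(i,j,k)$, put
$$\varphi_{1+r+g}(y,z)=\min\{-\alpha_i+y_2-\eta_g,\ \alpha_k+\beta_j-\gamma_g\}.$$
By (4), its value at $(y,-Ty)$ is $\min\{\rho_g,\ \kappa_g-\lambda_g\rho_g\}$, where
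$$\rho_g=u_iy_1+y_2-\eta_g,\qquad\kappa_g=(\lambda_gu_i-u_k)y_1+(\lambda_g-u'_j)y_2 .$$
If all the forms $\kappa_g$ vanish identically, these values are nonpositive because $\lambda_g\ge0$. Then $T\in M(x_0)$.

Otherwise, let $g$ be the first index with $\kappa_g\not\equiv0$, and choose $y_1,y_2$ with $\kappa_g>0$. Choose $\eta$ so that $\rho_f=0$ for $f<g$ and $\rho_g$ is small and positive. Then $\varphi(y,-Ty)>_{\rm lex}\theta$, so $T\notin M(x_0)$.

Hence $T\in M(x_0)$ exactly when $\lambda_g=u'_j$ and $u_iu'_j=u_k$ for each $g$. The triples $(N,j,j)$ give $u'=u$. The conditions thus reduce to $u'=u\in\Sigma$ and $\lambda_g=u_j$. This defines $T^u$ and proves (i) and (ii).

For (iii), take $y_1=y_2=\tau$ and $\eta_g=(u_i+1)\tau$. The final assertion holds because choosing the $b_l$ and $c$ only requires bounding affine functions on a cube. ∎

The next lemma is of a standard kind. We prove the form that we need.

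**Lemma 3.3** For every compact semialgebraic set $\Gamma\subset\mathbb R^p_+$ there is an elementary set $\Sigma$ which the projection to the first $p$ coordinates maps homeomorphically onto $\Gamma$.

*Proof.* A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [2, Theorem 2.7.2]. So $\Gamma=\{\xi\mid\max_i\min_jp_{ij}(\xi)\ge0\}$ for some polynomials $p_{ij}$.

Evaluate this function from $\xi$ in finitely many steps. Each step introduces a variable that is an affine function of earlier ones, a product of two earlier ones, or the absolute value of an earlier one. Express $w'=|w|$ by $w'\ge0$, $ww=w''$ and $w'w'=w''$, with a new variable $w''$. Require the final value to be nonnegative. We obtain linear conditions and product equations whose solution set is the graph of a continuous map on $\Gamma$.

All variables are bounded in absolute value by some $c$ on this graph. Replace every variable $w$ by $\bar w=w+c$, and keep a copy of $\xi$ as the first $p$ coordinates. For each equation $w_iw_j=w_k$, introduce a variable $\omega=\bar w_i\bar w_j$. The old equation becomes $\omega=w_k+c(w_i+w_j)+c^2$, which is a linear condition on the new variables. All variables are now nonnegative and bounded, so bounds $0\le u_i\le R$ can be added without changing the solution set. ∎

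We can now prove the main theorem.

**Theorem 3.1 (Universality)** Let $S\subset[0,1]^p$, and let $\pi(T)=(T_{11},\dots,T_{p1})$.

(i) If $S$ is semialgebraic, there is a quadratic problem $(\mathrm{SP}_\varphi)$ for which $\pi$ is a homeomorphism of $M(x_0)$ onto $S$.

(ii) If $S$ is a $G_\delta$ set, there is a problem $(\mathrm{SP}_\varphi)$, not necessarily quadratic, for which $\pi$ is a homeomorphism of $M(x_0)$ onto $S$.

In both cases $M_w(x_0)$ is a product of simplices.

*Proof.* The last statement follows from Lemma 3.1.

Let $f:[0,1]^p\to\mathbb R^\nu_+$ be a continuous semialgebraic map, to be chosen below. Apply Lemma 3.3 to its graph, and Lemma 3.2 to the resulting set $\Sigma$. Then $\pi$ maps $\{T^u\mid u\in\Sigma\}$ homeomorphically onto $[0,1]^p$. If $\xi=\pi(T^u)$, the first $p+\nu$ coordinates of $u$ are $(\xi,f(\xi))$.

Let $\psi$ be a vector of finite concave functions on $\mathbb R\times\mathbb R^{p+\nu}$ that vanish at the origin. Append the functions $\psi(y_1,-z_1,\dots,-z_{p+\nu})$ to $\varphi$. By Lemma 3.1 and Lemma 3.2(ii), (iii), the multipliers of the enlarged problem are those $T^u$, $u\in\Sigma$, for which
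$$\psi(\tau,\tau\xi,\tau f(\xi))\le_{\rm lex}\theta\quad\text{for all }\tau\in\mathbb R. \tag{5}$$
It remains to choose $f$ and $\psi$ so that (5) is equivalent to $\xi\in S$.

(i) Put $S_1=S$ and $S_{k+1}=\operatorname{cl}S_k\setminus S_k$. This operation lowers the dimension of a nonempty semialgebraic set [2, Proposition 2.8.13]. So $S_\nu=\emptyset$ for some $\nu$. Let $f_k=\operatorname{dist}(\cdot,S_k)$, with $f_k=1$ if $S_k$ is empty.

Given $\xi$, let $k$ be the first index with $f_k(\xi)>0$. Then $\xi\notin S_k$. For $j<k$ we have $\xi\in\operatorname{cl}S_j$, so $\xi$ lies in exactly one of $S_j$ and $S_{j+1}$. Hence $\xi\in S$ if and only if $k$ is even.

Take
$$\psi(\tau,w)=\bigl(\min\{\tau,0\},\ w_{p+1},\ -w_{p+2},\ \dots,\ (-1)^{\nu+1}w_{p+\nu}\bigr).$$
The inequality in (5) always holds for $\tau\le0$. For $\tau>0$ it holds exactly when $k$ is even. The enlarged problem is quadratic.

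(ii) Take $f(\xi)=\|\xi\|^2$, and write $[0,1]^p\setminus S=\bigcup_{k\ge1}A_k$ with compact sets $A_k$. The set
$$\{\theta\}\cup\{2^{-k}(1,\xi,\|\xi\|^2)\mid k\ge1,\ \xi\in A_k\}$$
is compact, and so is its convex hull $D$. Take
$$\psi(\tau,w)=\bigl(-\operatorname{dist}((\tau,w),D),\ \tau\bigr).$$
Then (5) fails exactly when $\tau(1,\xi,\|\xi\|^2)\in D$ for some $\tau>0$. This happens whenever $\xi\notin S$. Conversely, if it happens, then $(\xi,\|\xi\|^2)$ is a convex combination of points $(\xi',\|\xi'\|^2)$ with $\xi'\notin S$. By strict convexity of $\|\cdot\|^2$, each $\xi'$ with positive weight equals $\xi$. So $\xi\notin S$. ∎

**Corollary 3.1** Consider minimal solutions $x_0$ of problems satisfying (H1)–(H3), in all finite dimensions $m$ and $n$. Up to homeomorphism, the sets $M(x_0)$ are

(i) exactly the semialgebraic sets, if the problems range over the semialgebraic ones;

(ii) exactly the $G_\delta$ subsets of Euclidean spaces, if they range over the compact ones.

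*Proof.* Combine Proposition 2.2 and Theorem 3.1 with a semialgebraic homeomorphism $\mathbb R^p\to(0,1)^p$. ∎

For example, the saddle point multipliers of one solution can form a Klein bottle, a Cantor set, or a copy of the irrational numbers.

**Remark 3.1** For Corollary 3.1(ii), one scalar constraint suffices if $L$ is the second-order cone $\{(z_0,z')\mid\|z'\|\le z_0\}$. With $h(z)=z_0$, both (3) and the proof of Lemma 3.1 remain valid. The functions $\varphi_1=y+z_0$ and $\varphi_2=y-\|z'\|$ give $M(x_0)=\{(1,v)\mid\|v\|=1\}$. For these multipliers, both functions vanish at $(y,-Ty)$ whenever $y\ge0$. Now append $-\operatorname{dist}((y,-z'),D)$ and $y$, where $D$ is constructed as above with the sphere in place of the paraboloid. This leaves any prescribed $G_\delta$ subset of the sphere.

For elementary sets, the construction can also be made single-valued.

**Lemma 3.4** In the problem of Lemma 3.2, replace $Z$, $L$ and $F$ by $\mathbb R^{n+1}$, $\mathbb R^{n+1}_+$ and $F'(y,z,t)=\{(z,-t_d)\}$. Then (H1)–(H3) hold and $x_0$ is minimal. Its multipliers are exactly the matrices $T^u$, $u\in\Sigma$, with a zero row appended.

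*Proof.* The assumptions and minimality are checked as in Lemma 3.1. Write a positive operator as $(T,\ell)$, where $\ell\in K^+$ is the last row. It is a multiplier exactly when
$$(z+Ty,\ \langle\ell,y\rangle-t_d)\notin-\mathbb R^{n+1}_+\setminus\{\theta\}\quad\text{for all }(y,z,t)\in X. \tag{6}$$
If $\varphi(y,-Ty)>_{\rm lex}\theta$ for some $y$, the points supplied by observation (b) violate (6), since $\sqrt{\varepsilon\delta}>\varepsilon\langle\ell,y\rangle$ for small $\varepsilon$. So (6) forces $T=T^u$ with $u\in\Sigma$.

By Lemma 3.2(iii) and scaling, $X$ then contains a point $(y,-Ty,\theta)$ with $y\in-\operatorname{int}K$. Applying (6) to it gives $\ell=\theta$.

Conversely, let $T=T^u$ with $u\in\Sigma$, and let $\ell=\theta$. The proof of Lemma 3.1 shows that $z+Ty\in-\mathbb R^n_+$ forces $z=-Ty$ and $t=\theta$. So (6) holds. ∎

**Definition 3.3 (Linear-Quadratic Instance)** Such an instance consists of two matrices $A$, $B$ and a set $X\ni\theta$ defined by finitely many inequalities $\|Q_ix\|^2\le\ell_i(x)$. Here the $Q_i$ are matrices, possibly zero, and the $\ell_i$ are affine functions. We put $F(x)=\{Ax\}$, $G(x)=\{Bx\}$ and $x_0=\theta$, and we order $Y$ and $Z$ by their nonnegative orthants.

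**Corollary 3.2** Among linear-quadratic instances that satisfy (H1)–(H3) and have $x_0$ as a minimal solution:

(i) every compact semialgebraic set occurs as $M(x_0)$, up to homeomorphism;

(ii) for every algebraic number $\omega\in[0,1]$, some instance with rational data has exactly one multiplier $T$, and $T_{11}=\omega$.

*Proof.* For (i), translate the set into the nonnegative orthant and apply Lemmas 3.3 and 3.4.

For (ii), use the variables $u_k=\xi^k\in[0,1]$ with the equations $u_1u_k=u_{k+1}$. The minimal polynomial of $\omega$ gives a rational linear equation in these variables. Rational bounds on $u_1$ isolate the root $\omega$. Apply Lemma 3.4 to this one-point elementary set. ∎

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the existential theory of the reals. It contains NP.

**Theorem 3.2 (Existence of Saddle Points)** For linear-quadratic instances with rational data, deciding whether $(x_0,\theta,T)$ is a saddle point for some $T$ is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard, and so NP-hard, when $X$ is compact, (H1)–(H3) hold and $x_0$ is known to be minimal.

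*Proof.* By Proposition 2.1, the question is whether $M(x_0)\neq\emptyset$.

For hardness we use [1, Theorem 7]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u_i=1$, $u_i+u_j=u_k$ and $u_iu_j=1$ has a solution with all variables in $[1/2,2]$. After a variable equal to $1$ is added, the solution set is an elementary set $\Sigma$ with rational data. Lemmas 3.2 and 3.4 produce, in polynomial time, an instance with the stated properties. It has a multiplier exactly when $\Sigma\ne\emptyset$.

For membership, let $T$ be a nonnegative matrix and put $e(x)=-(A+TB)x$. Then $T\notin M(x_0)$ exactly when the system
$$e(x)\ge\theta,\qquad\begin{pmatrix}h(e(x))&1\\1&\rho\end{pmatrix}\succeq0,\qquad\begin{pmatrix}I&Q_ix\\(Q_ix)^{\top}&\ell_i(x)\end{pmatrix}\succeq0\ \text{ for all }i$$
has a solution $(x,\rho)$. This is a linear matrix inequality whose coefficients are affine in $T$.

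Ramana's theorem of the alternative [14] associates with any linear matrix inequality an explicit semidefinite system of polynomial size, which is feasible exactly when the given inequality is infeasible. Its coefficients depend affinely on the given ones. Write each positive semidefinite matrix in that system as a Gram matrix, and regard the entries of $T$ as further nonnegative unknowns. This expresses $M(x_0)\neq\emptyset$ by an existential sentence computable in polynomial time. ∎

The quadratic terms are essential here. If all $Q_i$ vanish, a minimal solution minimizes $\langle z^*,Ax\rangle$ over the feasible set for some strictly positive $z^*$ (Isermann [9]). Linear programming duality then supplies $y^*\in K^+$ such that $\langle y^*,\cdot\rangle a/\langle z^*,a\rangle$ is a multiplier for every $a\in\operatorname{int}L$.
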